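# Counterfactual Distance and Equivalence for Finite (Probabilistic) Temporal Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Structural Equation Models (TSEMs) describe how a system evolves under interventions made at specified times. We study how to compare two TSEMs that share only their observable variables. The models are finite, have rational probabilities, and draw their exogenous values independently at each step from a fixed distribution. Hidden variables and feedback are allowed. The *counterfactual distance* between two models is the supremum of their disagreement on the probability of a formula about the observables in the causal temporal logic CPLTL. We prove that this distance can be computed to any precision. In contrast, if formulas may mention only one intervention, or any fixed positive number of them, no algorithm approximates the resulting distance. The proof encodes the infinitely many counterfactual worlds of a model in a single run of a finite hidden Markov model. We also show that counterfactual equivalence (distance zero) is PSPACE-complete for equations given as tables and EXPSPACE-complete for circuits. It holds exactly when the models are bisimilar over a common finite-state source of noise. Finally, it is decidable whether some integer change of time scale makes two models equivalent.

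## Introduction

A single process usually has many causal models, which differ in their hidden variables, their noise and their time scale. Before one model replaces another, we need to know whether they support the same causal conclusions, and by how much they can disagree. For finite static models this is a finite question, since there are only finitely many interventions.

Gladyshev et al. (2025) gave structural equations a temporal reading, together with a logic CPLTL that combines timed interventions with temporal operators. They defined two notions of equivalence for deterministic models with the same exogenous variables. They left open bisimulation, weaker notions of equivalence, and the extension to probabilities.

With probabilities, comparing models one intervention at a time is no longer enough. The probability that a patient recovered *because* of a treatment involves two worlds driven by the same noise. The probability that *no* treatment schedule would have helped involves infinitely many. Definitions of actual causation also quantify over contingencies (Halpern 2016), and a temporal model has infinitely many of those. So we must compare the joint distribution of all counterfactual worlds over an infinite horizon.

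One might expect this to be impossible. A TSEM with a hidden variable can simulate a probabilistic automaton, and for this reason even the largest disagreement under a single intervention cannot be approximated. Our main result is that the obstacle disappears when all worlds are considered together. For finite models with rational probabilities and independent, identically distributed noise, the situation is as follows.

| Formulas about the observables | Equivalence (tables / circuits) | Distance, to any precision |
|---|---|---|
| without interventions | in P / in PSPACE | computable |
| with at most $k$ worlds, $k\ge1$ fixed | in P / in PSPACE | not computable |
| **unrestricted** | **PSPACE-complete / EXPSPACE-complete** | **computable** |

The first two rows follow from known results and methods for probabilistic automata. The last row is our contribution (Theorems 2 and 4). Its computability rests on Theorem 1, which encodes the branching family of counterfactual worlds, without loss, as one sequence generated by a finite labelled Markov chain. The same encoding yields a sound and complete notion of bisimulation (Theorem 5). Finally, we decide equivalence when the ratio between the two time scales is an unknown integer (Theorem 6).

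## Formal Background

In this section we recall temporal causal models and the facts about Markov chains that we use.

### Temporal Structural Equation Models

We follow Gladyshev et al. (2025), with more compact notation. A TSEM has finite sets $\mathcal U$ and $\mathcal V$ of exogenous and endogenous variables. Each variable has a finite range with at least two values. Let $E$ be the set of assignments to $\mathcal U$, and $Q$ the set of assignments to $\mathcal V$, called *configurations*. The structural equations together form a function $\mathcal F:E\times Q\to Q$ that returns the next configuration. The dependency graph may have cycles.

A set $\mathcal O\subseteq\mathcal V$ of variables is *observable*. The other endogenous variables are *hidden*, and can be neither observed nor intervened on. An *action* is a partial assignment to $\mathcal O$, and $A$ is the set of actions. We write $q[a]$ for $q$ overwritten by $a$, and put
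$$\delta(q,a,e)=\mathcal F(e,q[a]).$$
An *intervention* is a word $w=a_0\dots a_{T-1}\in A^*$, understood to be followed by empty actions.

**Definition 1 (Computation).** A *scenario* is a pair $x=(q,u)$ of an initial configuration and a temporal context $u=u_0u_1\dots\in E^{\mathbb N}$. Given an intervention $w$, let $q_0=q$ and $q_{t+1}=\delta(q_t,a_t,u_t)$. The *computation* under $w$ is the sequence $\mathcal C^w(t)=q_t[a_t]$.

A CPLTL *formula* is a Boolean combination of expressions $[w]\psi$. Here $\psi$ is a formula of linear temporal logic with past, whose atoms are $X=v$ with $X\in\mathcal O$. The expression $[w]\psi$ holds in a scenario if $\psi$ holds at time 0 of $\mathcal C^w$. We write $\bigcirc$ for "next" and $\mathsf F$ for "eventually". A formula *has $k$ worlds* if it contains $k$ distinct interventions, counting the empty one if it occurs.

### Labelled Markov Chains

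A *labelled Markov chain* (LMC), or hidden Markov model, has a finite state set $S$, a finite alphabet $\Gamma$, and nonnegative $S\times S$ matrices $M_y$, $y\in\Gamma$, whose sum is stochastic. From $s$ it emits $y$ and moves to $s'$ with probability $M_y(s,s')$. For a word $v$, let $M_v$ be the corresponding product of matrices.

Nonnegative row vectors $\alpha,\beta$ are *equivalent* if $\alpha M_v\mathbf 1=\beta M_v\mathbf 1$ for all $v$. For initial distributions $\alpha,\beta$, let $d(\alpha,\beta)$ be the total variation distance between the laws of the emitted infinite words.

**Lemma 1 (Chen and Kiefer 2014, Corollary 8 and Theorem 7).** *Let $\alpha,\beta$ be initial distributions of an LMC, and let $\varepsilon>0$.*

1. *If all data are rational, $d(\alpha,\beta)$ can be computed to within $\varepsilon$.*
2. *For all large $T$ there are pairs of equivalent vectors $\alpha_v\le\alpha M_v$ and $\beta_v\le\beta M_v$, for $v\in\Gamma^T$, such that $\sum_v\alpha_v\mathbf 1\ge1-d(\alpha,\beta)-\varepsilon$.*

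## Probabilistic Temporal Causal Models

We now make the scenario random.

**Definition 2 (Probabilistic model).** A *probabilistic TSEM* $\mathcal M$ is a TSEM with rational distributions $\pi$ on $Q$ and $p$ on $E$. Its random scenario has law $\pi\otimes p^{\mathbb N}$.

From now on, "model" means probabilistic TSEM. Contexts generated by a finite Markov chain are covered as well, since a hidden variable can hold the state of the chain. Hidden variables can also hold bounded histories, and so simulate longer delays.

Let $\mathcal M_1,\mathcal M_2$ have the same observable variables with the same ranges. Their hidden and exogenous variables may be unrelated.

**Definition 3 (Distances).** The *counterfactual distance* is
$$d_\infty(\mathcal M_1,\mathcal M_2)=\sup_\varphi\,|\Pr\nolimits_1(\varphi)-\Pr\nolimits_2(\varphi)|,$$
where $\varphi$ ranges over all formulas. The distance $d_k$ is the same supremum over formulas with at most $k$ worlds. The models are *counterfactually equivalent*, written $\mathcal M_1\equiv\mathcal M_2$, if $d_\infty=0$. They are *$k$-world equivalent* if $d_k=0$.

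Thus $d_1$ measures disagreement about single experiments, and $d_1\le d_2\le\cdots$ converges to $d_\infty$.

**Example 1 (Treatment).** The binary observables $X$ (treatment) and $Y$ (feeling well) start at 0. The equation for $X$ is $X:=0$, and $U$ is a fair coin. Consider three models.

- In $\mathcal M_a$, $Y:=U$.
- In $\mathcal M_b$, $Y:=U\oplus X$.
- In $\mathcal M_c$, $H:=U$ and $Y:=H$, where the hidden bit $H$ starts at a uniformly random value.

No single experiment separates $\mathcal M_a$ from $\mathcal M_b$, so $d_1=0$ for this pair. However,
$$\bigcirc(Y=1)\leftrightarrow[X(0)\leftarrow1]\bigcirc(Y=1)$$
has probability 1 in $\mathcal M_a$ and 0 in $\mathcal M_b$, so $d_2=1$. This is a temporal version of a standard example (Pearl 2000). We will see that $\mathcal M_a\equiv\mathcal M_c$.

As Balke and Pearl (1994) did for static models, we collect all worlds in one object.

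**Definition 4 (Response function).** The *response function* of a scenario $x$ is $R_x(w)=q_{|w|}|_{\mathcal O}$, for $w\in A^*$, with $q_t$ as in Definition 1. Its law in $\mathcal M_i$ is denoted $\mu_i$.

Spaces of scenarios and of response functions carry the product topology and its Borel sets.

**Lemma 2.** *The distance $d_\infty$ is the total variation distance between $\mu_1$ and $\mu_2$. The distance $d_k$ is the supremum, over $k$-tuples of interventions, of the total variation distance between the joint laws of the $k$ computations restricted to $\mathcal O$.*

*Proof.* We have $\mathcal C^w(t)|_{\mathcal O}=R_x(a_0\dots a_{t-1})[a_t]$. So every formula defines a Borel set of response functions. Conversely, $R_x(w)=y$ is expressed by $[w]\bigcirc^{|w|}(\mathcal O=y)$, so formulas define all finite unions of cylinders. These form a generating algebra, and therefore approximate every Borel set in the measure $\mu_1+\mu_2$. The same argument applies to $k$ fixed computations. ∎

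In particular, $d_\infty$ bounds the disagreement on statements that quantify over interventions, since there are countably many interventions. This includes statements of actual causation whose causes, effects and contingencies are all observable.

**Pooled notation.** It is convenient to treat the two models as one system with two initial distributions. Put
$$Q=Q_1\sqcup Q_2,\qquad n=|Q|,\qquad E=E_1\times E_2,\qquad p=p_1\otimes p_2.$$
On $Q_i$, the function $\delta$ uses the equations of $\mathcal M_i$ and the $i$th component of $e$.

To compare two scenarios, we track the pairs of configurations that they reach under a common intervention. Call $P\subseteq Q\times Q$ *safe* if $q|_{\mathcal O}=q'|_{\mathcal O}$ for all $(q,q')\in P$. Define
$$P\cdot(e,e')=\{(\delta(q,a,e),\delta(q',a,e')):(q,q')\in P,\ a\in A\}.$$

**Observation 1.** *Given contexts $u,u'$, let $P_0=P$ and $P_{t+1}=P_t\cdot(u_t,u'_t)$. Then $R_{q,u}$ and $R_{q',u'}$ coincide on all words of length less than $T$, for all $(q,q')\in P$, if and only if $P_0,\dots,P_{T-1}$ are safe.*

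Indeed, by induction, $P_t$ is the set of pairs reached from $P$ under words of length $t$.

## Computing the Counterfactual Distance

A response function is an infinite tree whose branches are correlated through their shared noise. So Lemma 1 does not apply to it. A scenario is a sequence, but it contains more information than its response function. We remove the excess by choosing one canonical scenario for each response function.

Fix linear orders on $Q$ and $E$, and order scenarios lexicographically as words $q\,u_0u_1\dots$. The map $x\mapsto R_x$ is continuous. So the scenarios with a given response function form a compact set, which has a least element if it is nonempty.

**Definition 5 (Code).** The *code* of $x$, written $\mathrm{code}(x)$, is the least scenario $x'$ with $R_{x'}=R_x$.

Even the first letter of $\mathrm{code}(x)$ can depend on the entire future of $x$. Nevertheless, the code of a random scenario can be generated from left to right with finite memory.

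**Theorem 1 (Encoding).** *The objects $\mathrm{code}(x)$ and $R_x$ are Borel functions of each other. Moreover, from $\mathcal M_1$ and $\mathcal M_2$ one can construct a rational LMC with start states $\iota_1,\iota_2$ and the following property. Started in $\iota_i$, the first components of its later states spell a scenario $x$ with law $\pi_i\otimes p^{\mathbb N}$, and its labels almost surely spell $\mathrm{code}(x)$.*

*Proof.* We proceed in four steps.

*Step 1: measurability.* We have $R_x=R_{\mathrm{code}(x)}$. For the other direction, let $h$ be a finite prefix of a scenario, and let $K_h$ be the compact set of response functions of scenarios that begin with $h$. Then $\mathrm{code}(x)$ begins with $h$ exactly when $R_x\in K_h$ and $R_x\notin K_{h'}$ for every smaller prefix $h'$ of the same length. This is a Borel condition on $R_x$.

*Step 2: a finite summary of the future.* For a context $u$, define
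$$W(u)=\{P\subseteq Q\times Q:\ \exists u'\ \forall(q,q')\in P\ \ R_{q,u}=R_{q',u'}\}.$$
There are finitely many possible values of $W(u)$. For any family $W$ of subsets of $Q\times Q$, put
$$e*W=\{P:\ P\text{ is safe and }P\cdot(e,e')\in W\text{ for some }e'\}.$$
Observation 1 gives
$$W(eu)=e*W(u).\tag{1}$$

Let $x=(q,u)$ and $W_t=W(u_tu_{t+1}\dots)$. Then $\mathrm{code}(x)=(q',u')$ is produced by the following rule.

- The configuration $q'$ is least such that $P_0=\{(q,q')\}$ belongs to $W_0$.
- The letter $u'_t$ is least such that $P_{t+1}=P_t\cdot(u_t,u'_t)$ belongs to $W_{t+1}$.

To see this, note that all members of each $W_t$ are safe. Hence, by Observation 1, each test says exactly that the prefix being tried extends to a scenario with response function $R_x$.

*Step 3: the law of the summary.* Let $\nu$ be the law of $W(u)$ for $u\sim p^{\mathbb N}$. We show that $\nu$ is rational and computable. Let $\Omega$ be the family of all subsets of $Q\times Q$, and put
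$$W^T(u)=u_0*(u_1*\cdots*(u_{T-1}*\Omega)).$$
A set $P$ belongs to $W^T(u)$ if and only if some $u'_0\dots u'_{T-1}$ makes $P_0=P,\dots,P_{T-1}$ safe. So $W^T(u)$ decreases with $T$. By König's lemma its intersection is $W(u)$. As the families are finite, $W^T(u)=W(u)$ for all large $T$.

Now consider the finite Markov chain that starts in $\Omega$ and, with probability $p(e)$, moves from $W$ to $e*W$. The letters of $u$ are independent and identically distributed, so the distribution of this chain after $T$ steps is the law of $W^T(u)$. It therefore converges to $\nu$. The limit equals the Cesàro limit, which for a finite rational Markov chain is rational and computable by linear algebra.

*Step 4: the LMC.* The chain guesses the summary and then draws noise consistent with its guess. Its states are $\iota_1,\iota_2$ and the triples $(h,P,W)$ with $h\in Q\cup E$, $\nu(W)>0$ and $P\in W$.

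- From $\iota_i$, choose $(q,W)$ with probability $\pi_i(q)\nu(W)$. Emit the least $q'$ with $\{(q,q')\}\in W$, and move to $(q,\{(q,q')\},W)$.
- From $(h,P,W)$, choose a pair $(e,W')$ satisfying $e*W'=W$ with probability $p(e)\nu(W')/\nu(W)$. Emit the least $e'$ with $P\cdot(e,e')\in W'$, and move to $(e,P\cdot(e,e'),W')$.

In the first case $q'$ exists because every $W(u)$ contains $\{(q,q)\}$. In the second, $e'$ exists because $P\in e*W'$. The probabilities sum to one, because (1) and independence give
$$\nu(W)=\sum_{e*W'=W}p(e)\nu(W').$$

Take values $q,W_0,e_0,W_1,\dots,e_{T-1},W_T$ with $W_t=e_t*W_{t+1}$ for all $t<T$. The probability that the chain chooses them telescopes to
$$\pi_i(q)\,p(e_0)\cdots p(e_{T-1})\,\nu(W_T).$$
This is also their probability for a random scenario with its true summaries. There, $W_T$ is independent of the first $T$ letters, and the earlier summaries are determined by (1). So the two infinite processes have the same law. In particular, all guesses of the chain are almost surely correct, and by Step 2 it emits the code. ∎

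Our main result follows.

**Theorem 2.** *There is an algorithm that, given two models and a rational $\varepsilon>0$, computes $d_\infty$ to within $\varepsilon$.*

*Proof.* Applying a Borel map to two measures cannot increase their total variation distance. Theorem 1 gives such maps in both directions, and they are the same for the two models. With Lemma 2 this yields
$$d_\infty(\mathcal M_1,\mathcal M_2)=d(\iota_1,\iota_2).\tag{2}$$
Now apply Lemma 1(1). ∎

Approximation cannot be strengthened to exact comparison with a threshold. It is undecidable whether $d(\alpha,\beta)$ exceeds a given rational (Kiefer 2018). Every LMC is a model in which a hidden variable holds the state and an observable, on which nothing depends, holds the last label. For such models $d_\infty=d$.

For a bounded number of worlds, even approximation fails. We use the following result of Condon and Lipton (1989); see Rote (2024, Sections 2 and 4) for a full proof. The *value* of a probabilistic automaton is the supremum of its acceptance probabilities over all words. For each fixed $\varepsilon\in(0,\frac12)$, no algorithm separates value at most $\varepsilon$ from value at least $1-\varepsilon$. This holds for automata over $\{0,1\}$ with one start state and rational transition probabilities.

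**Theorem 3.** *Fix $k\ge1$ and $\eta\in(0,\frac12)$. No algorithm separates pairs of models with $d_k\le\eta$ from pairs with $d_k\ge1-\eta$.*

*Proof.* Take an automaton with state set $S$ and value $\mathit{val}$. Both models have observables $X\in\{0,1,\#\}$ and $Y\in\{0,1\}$, initially 0. A hidden variable $H\in S\cup\{\mathit{acc},\mathit{rej}\}$ begins at the start state. The exogenous value is a random map $f:S\times\{0,1\}\to S$, whose entries are drawn independently according to the transition probabilities.

Put $X:=0$. If $H\in S$ and $X\ne\#$, put $H:=f(H,X)$. If $H\in S$ and $X=\#$, then $H$ becomes $\mathit{acc}$ or $\mathit{rej}$, according to whether it is accepting, and keeps that value. In $\mathcal M_1$, $Y:=1$ exactly when $H=\mathit{acc}$. In $\mathcal M_2$, $Y:=0$.

An intervention determines all values of $X$. Under the same noise, the two computations can differ only if $X$ takes the value $\#$ and the automaton accepts the word preceding its first occurrence. A union bound gives $d_k\le k\cdot\mathit{val}$. The formulas $[w]\mathsf F(Y=1)$, where $w$ writes a word followed by $\#$ into $X$, give $d_k\ge\mathit{val}$. Take $\varepsilon=\eta/k$. ∎

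This construction also illustrates the contrast between the two theorems. In it,
$$d_1=\sup_v\Pr[v\text{ is accepted}],\qquad d_\infty=\Pr[\text{some }v\text{ is accepted}].$$
With all worlds available, the choice of intervention moves inside the probability, where a subset construction can handle it.

## Equivalence-Checking

In this section we determine the complexity of deciding whether the distance is zero. We consider two representations, with probabilities written in binary.

- In the *table* representation, the equations are listed in full, as in Gladyshev et al. (2025), and so are $\pi$ and $p$.
- In the *circuit* representation, all variables are Boolean, the equations are Boolean circuits, and $\pi$ and $p$ are product distributions.

The upper bound does not need the encoding. We use the probability that two independent scenarios have the same response function up to a given depth.

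Let $N=2^{n^2}$, and define an $N\times N$ matrix $B$ indexed by the subsets of $Q\times Q$. If $P$ is safe, $B(P,P')$ is the sum of $p(e)p(e')$ over the pairs with $P\cdot(e,e')=P'$. Otherwise it is zero. Let $\Delta=\pi_1-\pi_2$. The row vector $\alpha$ has entry $\Delta(q)\Delta(q')$ at each singleton $\{(q,q')\}$, and zero elsewhere. Finally, let $\mu_i^T$ be the law of the response function restricted to words of length less than $T$.

**Lemma 3.** *The conditions $\mathcal M_1\equiv\mathcal M_2$, $\ \mu_1^N=\mu_2^N$, and $\alpha B^N\mathbf 1=0$ are equivalent.*

*Proof.* By Observation 1, the entry of $B^T\mathbf 1$ at $\{(q,q')\}$ is the probability that $R_{q,u}$ and $R_{q',u'}$ coincide on words of length less than $T$, for independent $u,u'$. Summing over their common restriction $r$ gives
$$g(T):=\alpha B^T\mathbf 1=\sum_r\bigl(\mu_1^T(r)-\mu_2^T(r)\bigr)^2.$$
So the models are equivalent if and only if $g$ vanishes everywhere. If $g(N)=0$, then $\mu_1^N=\mu_2^N$, and hence $g(T)=0$ for all $T\le N$. By the Cayley–Hamilton theorem, $g$ satisfies a linear recurrence of order $N$. It therefore vanishes everywhere. ∎

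For the lower bound we split a secret bit into shares and let each world see at most one share.

**Lemma 4.** *Given deterministic finite automata $\mathcal D_1,\dots,\mathcal D_m$ over $\Sigma$, one can construct in polynomial time two models, as tables, such that:*

1. *if no word is accepted by all the automata, then $d_\infty=0$;*
2. *if the shortest such word has length $\ell$, then $d_\infty=1$, while $d_k=0$ for all $k<m+\ell$.*

*Proof.* We define a model $\mathcal N_b$ for each $b\in\{0,1\}$. The exogenous values are a letter $\sigma_t\in\Sigma\cup\{\#\}$, with any fixed distribution of full support, and an independent fair bit $z_t$.

Time is divided into *rounds*. A round starts with $m$ *key steps*, at which $\sigma_t$ is ignored. It continues with *letter steps* as long as $\sigma_t\in\Sigma$, and ends with a *closing step* when $\sigma_t=\#$. The letters read form the *word* of the round. Key steps and letter steps are called *inner*. An inner step is *accessible* if it is a letter step, or if it is the $j$th key step and $\mathcal D_j$ accepts the word of the round.

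The observables are $X$ and $Y$. The bit $X$ starts at 0 and has equation $X:=0$. An intervention *selects* the first step, if any, at which it sets $X$ to 1. No equation depends on $Y$, which starts at $\bot$. At an inner step $Y:=\bot$, and at a closing step
$$Y:=(b\oplus\chi,\ r).$$
Here $\chi$ is the exclusive or of the bits $z_t$ over the inner steps of the round. If the selected step $t$ is an accessible step of this round, then $r=z_t$. Otherwise $r=\bot$.

One hidden variable implements this. It stores the position in the round up to $m+1$, the running value of $\chi$, the status of the selection, the selected bit, and the state of at most one automaton. It has $O(m\sum_j|\mathcal D_j|)$ values, so the tables have polynomial size.

Condition on the sequence $\sigma$. This fixes the rounds, which are almost surely finite, and the accessible steps. Consider all interventions in case 1, and any $k<m+\ell$ interventions in case 2. In both cases, every round has an inner step that is inaccessible or is selected by none of the interventions considered. Flip $z_t$ at the first such step of each round. This preserves the law of $z$, flips every $\chi$, and changes no displayed $r$. So it turns the observable computations of $\mathcal N_0$ into those of $\mathcal N_1$, simultaneously for the interventions considered. This proves both claims of distance zero.

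In case 2, almost surely some round has a word accepted by all the automata. The interventions $X(t)\leftarrow1$ then reveal all its shares, and with them $b$. The boundaries of the rounds are visible in $Y$. Thus $b$ is almost surely a Borel function of the response function, and $d_\infty=1$. ∎

**Theorem 4.** *Counterfactual equivalence is PSPACE-complete for tables and EXPSPACE-complete for circuits. Hardness holds under the promise that $d_\infty\in\{0,1\}$. For each fixed $k$, $k$-world equivalence is in P for tables and in PSPACE for circuits.*

*Proof.* *Upper bounds.* Integer matrix powering, with exponent at most the dimension, is in logspace-uniform $\mathrm{NC}^2$ (Cook 1985). So it can be done in space $O(\log^2L)$ on inputs of length $L$ (Borodin 1977). After clearing denominators, this applies to the test of Lemma 3.

For tables, $n$, $|E|$ and $|A|\le n^2$ are polynomial in the input size. The matrix $B$ has exponential size, but each entry can be recomputed on demand in polynomial time. The test therefore runs in polynomial space. Expanding circuits to tables gives exponential space.

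*Fixed $k$.* Define a matrix $B_k$ indexed by the tuples $(q_j,q'_j)_{j\le k}$. Take each $(a_1,\dots,a_k)\in A^k$ such that $q_j[a_j]$ and $q'_j[a_j]$ agree on $\mathcal O$ for all $j$, and each pair $e,e'$. Add $p(e)p(e')$ to the entry leading to $(\delta(q_j,a_j,e),\delta(q'_j,a_j,e'))_{j\le k}$. Let $\alpha_k$ put weight $\Delta(q)\Delta(q')$ on the constant tuple $(q,q'),\dots,(q,q')$.

Then $\alpha_kB_k^T\mathbf 1$ is a sum over all $k$-tuples of words of length $T$. Each term is the squared Euclidean distance between the two joint laws of the first $T$ observations. As in Lemma 3, it suffices to test $T=n^{2k}$. For tables this takes polynomial time. For circuits, $B_k$ has exponential dimension and its entries are computable in polynomial space, so the test is in PSPACE. Allowing only the empty action gives the same bounds for formulas without interventions.

*Lower bounds.* We recall the reduction of Kozen (1977). Take a deterministic Turing machine that uses space $s$ on a given input and accepts only with its head on the first cell. Write its run as a sequence of blocks of length $s$, one per configuration. For $j\le s$, the automaton $\mathcal D_j$ checks that:

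- the word is a nonempty sequence of complete blocks;
- symbol $j$ of the first block is correct;
- symbol $j$ of each later block follows from symbols $j-1,j,j+1$ of the preceding block;
- the last block begins with an accepting state.

The automata accept a common word if and only if the machine accepts. Each needs only a counter modulo $s$ and a bounded number of symbols. For polynomial $s$, Lemma 4 gives PSPACE-hardness, since PSPACE is closed under complement.

For exponential $s$, write $j$ and the counters in binary. The transition function of $\mathcal D_j$ is then computed, uniformly in $j$, by a circuit constructible in polynomial time. The hidden variable of Lemma 4 occupies polynomially many bits and is updated by such a circuit. Encode $Y$ in bits, and decode $\sigma_t$ surjectively from a fixed number of fair coins. The proof of Lemma 4 is unchanged and gives EXPSPACE-hardness. ∎

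Since $\mathrm{PSPACE}\ne\mathrm{EXPSPACE}$, counterfactual equivalence of circuit models is unconditionally harder than their interventional equivalence. The two lemmas also show how many worlds may be needed to tell models apart.

**Corollary 1.** *Inequivalent models are separated by a formula with at most $\log_2n+2^{n^2}\log_2|E|$ worlds. Conversely, for every $m$ there are models with tables of size polynomial in $m$ such that $d_\infty=1$ and $d_k=0$ for all $k<2^m$.*

*Proof.* By Lemma 3, the set of restrictions $r$ with $\mu_1^N(r)\ne\mu_2^N(r)$ is nonempty. It has at most $n|E|^N$ elements. While at least two remain, choose a word $w$ on which they do not all agree. Keep those with $r(w)=y$, where $y$ is the least frequent value that occurs. Each step at least halves the set. When one element remains, the conjunction of the chosen conditions has different probabilities in the two models.

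For the converse, let $\mathcal D_j$ accept the unary words whose length is $-1$ modulo the $j$th prime. Then $\ell\ge2^m-1$ in Lemma 4. ∎

## Bisimulation for Temporal Causal Models

We now look for a structural explanation of equivalence. Deterministic models are compared by feeding them the same context. Our models have different noise, so we feed them from a common generator.

**Definition 6 (Source).** A *source* for $\mathcal M_1,\mathcal M_2$ consists of a finite set $S$, an initial distribution on $S\times Q_1\times Q_2$, and for each $s\in S$ a distribution $\kappa_s$ on $E_1\times E_2\times S$. Running it produces a pair of scenarios $(x_1,x_2)$. We require that $x_i$ has law $\pi_i\otimes p_i^{\mathbb N}$.

The last requirement is an equivalence of LMCs. For rational sources and tables it can be checked in polynomial time (Tzeng 1992).

**Definition 7 (Bisimulation).** A *bisimulation over a source* is a relation $Z\subseteq S\times Q_1\times Q_2$ that contains every initial triple of positive probability and such that, whenever $(s,q_1,q_2)\in Z$:

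1. $q_1|_{\mathcal O}=q_2|_{\mathcal O}$;
2. if $\kappa_s(e_1,e_2,s')>0$, then $(s',\delta_1(q_1,a,e_1),\delta_2(q_2,a,e_2))\in Z$ for every action $a$.

The source does not see the actions, so one matching of the noise must serve all worlds at once.

The deterministic case is recovered when the models share their exogenous variables and the source has one state that emits exactly the pairs $(e,e)$. If $Z$ then relates every configuration of either model to one of the other, the models are temporally equivalent in the sense of Gladyshev et al. (2025). In general, however, the source needs memory.

**Example 2.** For $\mathcal M_a$ and $\mathcal M_c$ of Example 1, take $S=\{0,1\}$, with initial state equal to the initial value of $H$. In state $s$, draw a fair bit $s'$, give $s$ to $\mathcal M_a$ and $s'$ to $\mathcal M_c$, and move to $s'$. The relation "$H=s$ and the observables agree" is a bisimulation. No source with one state works, since the first coin of $\mathcal M_a$ would be independent of the initial value of $H$.

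To prove that finite memory always suffices, we first couple equivalent LMCs.

**Lemma 5.** *Let $\alpha,\beta$ be equivalent initial distributions of an LMC with state set $S$. There is a finite LMC with states of the form $(g,s,t)$, where $s,t\in S$, and an initial distribution, with the following property. Its labels together with its $s$-components are distributed as a run from $\alpha$. The same labels together with its $t$-components are distributed as a run from $\beta$.*

*Proof.* The pairs of equivalent nonnegative vectors form the intersection of a linear subspace with an orthant. This cone is polyhedral, so it has finitely many generators $(\alpha_g,\beta_g)$, $g\in G$. Equivalent vectors have equal mass, so we may scale the generators to be pairs of distributions. Write $(\alpha,\beta)=\sum_g\gamma(g)(\alpha_g,\beta_g)$, where $\gamma$ is a distribution.

The cone is preserved by each $M_y$. So there are numbers $C_y(g,h)\ge0$ with
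$$(\alpha_gM_y,\beta_gM_y)=\sum_hC_y(g,h)(\alpha_h,\beta_h).$$
Define distributions $b(\cdot\mid g,y,s')$ on $S$ by
$$b(s\mid g,y,s')\,(\alpha_gM_y)(s')=\alpha_g(s)M_y(s,s'),$$
choosing any distribution when $(\alpha_gM_y)(s')=0$. Define $b'$ in the same way from $\beta_g$. Then
$$\sum_hC_y(g,h)\,\alpha_h(s')\,b(s\mid g,y,s')=\alpha_g(s)M_y(s,s'),\tag{3}$$
and similarly for $\beta$ and $b'$. Put
$$L_y\bigl((g,s,t),(h,s',t')\bigr)=C_y(g,h)\,b(s\mid g,y,s')\,b'(t\mid g,y,t'),\qquad L=\sum_yL_y.$$

The matrix $L$ need not be stochastic, so we normalise it using a fixed point. Consider the nonnegative column vectors $f$ such that, for each $g$, the function $f(g,\cdot,\cdot)$ has marginals $\alpha_g$ and $\beta_g$. They form a nonempty compact convex set. For such an $f$, summing over $t$ and $t'$ and using (3) gives
$$\sum_t(Lf)(g,s,t)=\sum_{y,s'}\alpha_g(s)M_y(s,s')=\alpha_g(s).$$
The other marginal is symmetric. So $L$ maps this set to itself, and by Brouwer's theorem it contains an $f$ with $Lf=f$.

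The new chain has as states the triples $z=(g,s,t)$ with $f(z)>0$. It starts in $z$ with probability $\gamma(g)f(z)$. It emits $y$ and moves from $z$ to $z'$ with probability $L_y(z,z')f(z')/f(z)$. A path $z_0,y_1,z_1,\dots,y_T,z_T$ has probability
$$\gamma(g_0)\,L_{y_1}(z_0,z_1)\cdots L_{y_T}(z_{T-1},z_T)\,f(z_T).$$
Since $Lf=f$, this expression is zero for any sequence through a triple with $f=0$. So we may sum it over unrestricted triples.

Sum over $t_0,\dots,t_T$, in this order. The factors $b'$ disappear one at a time, and $f(z_T)$ becomes $\alpha_{g_T}(s_T)$. Next sum over $g_T,\dots,g_1$, in this order, using (3) each time, and finally over $g_0$. The result is
$$\alpha(s_0)M_{y_1}(s_0,s_1)\cdots M_{y_T}(s_{T-1},s_T),$$
as required. The argument for $\beta$ is symmetric. ∎

**Theorem 5.** *Two models are counterfactually equivalent if and only if there is a bisimulation over some source for them. Moreover, for any two models,*
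$$d_\infty(\mathcal M_1,\mathcal M_2)=\inf_{\text{sources}}\Pr[R_{x_1}\ne R_{x_2}].$$

*Proof.* Suppose there is a bisimulation. Induction on $|w|$ shows that $R_{x_1}(w)=R_{x_2}(w)$ along every run of the source whose steps have positive probability. Hence $\mu_1=\mu_2$.

Conversely, suppose $\mathcal M_1\equiv\mathcal M_2$. By (2), the start states $\iota_1,\iota_2$ of the encoding chain are equivalent. Lemma 5 gives a finite chain that generates a run from each, with the same labels. Read a scenario from each run as in Theorem 1, keeping only the $E_i$-components of the $i$th context. This is a source, and $R_{x_1}=R_{x_2}$ almost surely because the codes agree.

Let $Z$ consist of all triples reached along a finite run of this source with positive probability, under an action word of the same length. It contains the initial triples and satisfies condition 2. A violation of condition 1 would make $R_{x_1}\ne R_{x_2}$ with positive probability. So $Z$ is a bisimulation.

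We turn to the formula for $d_\infty$. Every source couples $\mu_1$ with $\mu_2$, so its probability of disagreement is at least $d_\infty$. For the other inequality, apply Lemma 1(2) to $\iota_1,\iota_2$, obtaining $T$ and vectors $\alpha_v,\beta_v$. Generate two runs of the encoding chain from time $T$ onwards as follows.

- With probability $\alpha_v\mathbf 1$, assign the label prefix $v$ to both runs. Continue them jointly by Lemma 5, applied to the normalisations of $\alpha_v$ and $\beta_v$.
- With the remaining probability, choose a label prefix and a state for each run independently, with weights $(\iota_1M_v-\alpha_v)(s)$ and $(\iota_2M_v-\beta_v)(s)$ respectively. Continue the runs independently.

In both cases, draw the first $T$ steps of each run from their conditional law given its label prefix and its state at time $T$. In run $i$, this prefix and state have joint law $(\iota_iM_v)(s)$. By the Markov property, each run therefore has the correct law.

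The first $T$ steps can be drawn at the outset and stored in finite memory, so this defines a source. The codes agree in the first case, which has probability at least $1-d_\infty-\varepsilon$. ∎

Thus $d_\infty$ is approached by finite objects from both sides: by formulas from below and by sources from above.

## Temporal Causal Models with Different Time Scales

Two models of one process may use different units of time. We give a probabilistic counterpart of the rescalable equivalence of Gladyshev et al. (2025), in which the faster model draws fresh noise at each of its own steps.

**Definition 8 (Rescaled model).** For an integer $c\ge1$, the model $\mathcal M^{(c)}$ has the endogenous variables and initial distribution of $\mathcal M$. One of its steps consists of $c$ steps of $\mathcal M$, with independent noise and no intermediate actions.

For a given $c$, Theorem 4 decides whether $\mathcal M_1\equiv\mathcal M_2^{(c)}$. When $c$ is unknown, there are infinitely many candidates.

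**Theorem 6.** *Given two models, one can compute $c_0,h\ge1$ such that, for all $c\ge c_0$,*
$$\mathcal M_1\equiv\mathcal M_2^{(c)}\iff\mathcal M_1\equiv\mathcal M_2^{(c+h)}.$$
*Hence it is decidable whether $\mathcal M_1\equiv\mathcal M_2^{(c)}$ for some $c$.*

*Proof.* Let $\mathbb A_i$ be the complex algebra whose basis consists of all maps $Q_i\to Q_i$, with composition as product. Put $\tau_i=\sum_ep_i(e)\,\mathcal F_i(e,\cdot)\in\mathbb A_i$. Then $\tau_i^j$ is the law of the random map performed by $j$ steps without actions. In particular, the powers of $\tau_i$ are bounded. In $\mathbb A_1\times\mathbb A_2$, define
$$z_c=(\tau_1,\tau_2^c),\qquad V_c=\operatorname{span}\{z_c^j:j\ge1\}.$$

*Equivalence depends only on $V_c$.* A *pattern* specifies, for each of finitely many worlds, $T+1$ actions and $T+1$ observations, where $T\ge1$. Given gaps $j_1,\dots,j_T\ge1$, it describes the event that these observations are made when the actions are performed at times $0,j_1,j_1+j_2,\dots$. Nothing is done or checked in between. Each such event is expressed by a formula, and those with all gaps equal to 1 determine the law of the response function.

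For maps $f_1,\dots,f_T$ on $Q_i$, let $\Phi_i(f_1,\dots,f_T)$ be the $\pi_i$-probability that the pattern is realised when these maps are applied between its stages. Extend $\Phi_i$ multilinearly. The probability of the event is $\Phi_1(\tau_1^{j_1},\dots,\tau_1^{j_T})$ in $\mathcal M_1$, and $\Phi_2(\tau_2^{cj_1},\dots,\tau_2^{cj_T})$ in $\mathcal M_2^{(c)}$.

The difference $\Phi_1-\Phi_2$ is a multilinear form on $\mathbb A_1\times\mathbb A_2$. So $\mathcal M_1\equiv\mathcal M_2^{(c)}$ if and only if, for every pattern, this form vanishes when all its arguments lie in $V_c$. The forms do not depend on $c$.

*Choice of $h$ and $c_0$.* The eigenvalues of $\tau_i$, meaning the roots of its minimal polynomial, are computable algebraic numbers. Let $I_\theta$ and $J_\lambda$ be the spectral idempotents of $\tau_1$ and $\tau_2$, taken to be zero away from the eigenvalues. Call an eigenvalue of $\tau_2$ *free* if it is neither zero nor a root of unity.

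Let $h$ be a common multiple of the orders of all roots of unity among the nonzero eigenvalues of $\tau_2$ and their ratios. Choose $c_0$ such that, for all $c\ge c_0$:

- $\tau_2^cJ_0=0$;
- $\lambda^c$ is not an eigenvalue of $\tau_1$ for any free $\lambda$.

The first condition holds once $c\ge\dim\mathbb A_2$. For the second, we use the absolute logarithmic height $\mathrm{ht}$ (see Bombieri and Gubler 2006, Chapter 1). It satisfies $\mathrm{ht}(\lambda^c)=c\cdot\mathrm{ht}(\lambda)$, it is positive for free $\lambda$ by Kronecker's theorem, and it can be approximated from the minimal polynomial. So we can compute a point beyond which $\mathrm{ht}(\lambda^c)$ exceeds the heights of all eigenvalues of $\tau_1$.

*Periodicity of $V_c$.* Let $c\ge c_0$. The spectral idempotent of $z_c$ at $\theta$ is
$$\zeta_\theta=\Bigl(I_\theta,\sum_{\lambda^c=\theta}J_\lambda\Bigr).$$
These idempotents are polynomials in $z_c$. So $V_c$ is the direct sum, over $\theta$, of the spans of the positive powers of $z_c\zeta_\theta$. There are three kinds of summand.

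1. *$\theta$ is a root of unity.* The powers of $z_c$ are bounded, so $z_c\zeta_\theta=\theta\zeta_\theta$. The summand is $\mathbb C\zeta_\theta$, which depends only on $c$ modulo $h$.

2. *$\theta$ is zero, or is an eigenvalue of $\tau_1$ that is not a root of unity.* By the choice of $c_0$, we have $z_c\zeta_\theta=(\tau_1I_\theta,0)$, which does not depend on $c$.

3. *$\theta=\lambda^c$ for a free $\lambda$.* These summands correspond to the classes $\Lambda$ of free eigenvalues with equal $c$th powers. The partition into classes depends only on $c$ modulo $h$. Write $\tau_2J_\lambda=\lambda J_\lambda\exp(\xi_\lambda)$, with $\xi_\lambda\in J_\lambda\mathbb C[\tau_2]$ nilpotent. Put $J=\sum_{\lambda\in\Lambda}J_\lambda$ and $\xi=\sum_{\lambda\in\Lambda}\xi_\lambda$. Then
$$z_c\zeta_\theta=(0,\theta J\exp(c\xi)).$$
The second component is invertible in the algebra $J\mathbb C[\xi]$, so the span of its positive powers contains the unit $J$. That span also contains $\xi$, because the logarithm of a unipotent element is a polynomial in it. Hence the summand is $\{0\}\times J\mathbb C[\xi]$, which depends only on $\Lambda$.

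Thus $V_c=V_{c+h}$. To decide whether a suitable coefficient exists, apply Theorem 4 to every $c<c_0+h$. ∎

## Related Work

TSEMs, CPLTL and the deterministic notions of temporal and rescalable equivalence are due to Gladyshev et al. (2025), who build on the equivalence of static models studied by Beckers (2021). Gladyshev, Alechina and Logan (2026) add nondeterministic equations and relate TSEMs to models of computation.

The closest earlier notion to Definition 3 is that of Armstrong (2018). He defines counterfactual equivalence of partially observable Markov decision processes using arbitrarily many worlds and a particular way of sharing noise, but does not consider how to decide it. Bongers et al. (2021) define counterfactual equivalence of static models through twin models, that is, with two worlds. Distances between static causal models are studied by Beckers, Eberhardt and Halpern (2019) and by Peyrard and West (2020). Mossé, Ibeling and Icard (2021) and Dörfler et al. (2024) compare the levels of the causal hierarchy through the complexity of satisfiability. We know of no earlier algorithm for counterfactual equivalence or distance with unboundedly many worlds over an infinite horizon.

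Theorem 2 relies on the algorithm of Chen and Kiefer (2014), which handles one world without interventions. The new step is Theorem 1. Its ingredients have precedents in lexicographic cross-sections (Eilenberg 1974), backward deterministic automata on infinite words (Carton and Michel 2003), and backward composition of random maps (Propp and Wilson 1996). Theorem 3 is a direct application of Condon and Lipton (1989). Testing equivalence through a squared Euclidean distance is known for probabilistic automata (Cortes, Mohri and Rastogi 2007), and Lemma 3 combines this with a subset construction. Bounding an exponent through eigenvalues, as in Theorem 6, goes back to Kannan and Lipton (1986).

Probabilistic bisimulation (Larsen and Skou 1991) matches transitions one step at a time, and is strictly finer than equality of trace distributions. The "causal distance" of Ben Daniel (2026) also requires couplings to respect time, on a finite horizon. Our sources may correlate noise at different times, and Example 2 shows that completeness requires this. Invariant cones such as the one in Lemma 5 appear in Heller (1965) and Sokolova and Woracek (2018), and Béal, Lombardy and Sakarovitch (2005) give related finite witnesses for equivalent weighted automata. Equation (3) is a form of the intertwining used by Diaconis and Fill (1990).

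## Discussion

We have shown that finite probabilistic TSEMs can be compared algorithmically on all counterfactual statements about their observables at once. Equivalence is decidable and is always witnessed by a finite bisimulation. The distance is computable to any precision, although it is the limit of distances none of which is computable. In particular, it gives a computable upper bound on the error made in any experiment when one model replaces another. Example 1 shows that this bound can be loose.

Three questions remain open. First, we give no bound on the running time in Theorem 2. Theorem 4 shows that approximation with error below $\frac12$ is already PSPACE-hard for tables, while our encoding may have doubly exponentially many states. Secondly, we do not know how large the smallest source in Theorem 5 must be. Finally, our proofs use both finite ranges and a probability distribution on contexts. Models with infinite ranges, or with nondeterministic equations, will need different arguments.

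## References

Armstrong, S. 2018. Counterfactual equivalence for POMDPs, and underlying deterministic environments. arXiv:1801.03737.

Balke, A.; and Pearl, J. 1994. Counterfactual probabilities: Computational methods, bounds and applications. In *UAI*.

Béal, M.-P.; Lombardy, S.; and Sakarovitch, J. 2005. On the equivalence of ℤ-automata. In *ICALP*.

Beckers, S. 2021. Equivalent causal models. In *AAAI*.

Beckers, S.; Eberhardt, F.; and Halpern, J. Y. 2019. Approximate causal abstractions. In *UAI*.

Ben Daniel, S. 2026. Causal distance: Comparing randomized computations that must be matched in time. arXiv:2612.12703.

Bombieri, E.; and Gubler, W. 2006. *Heights in Diophantine Geometry*. Cambridge University Press.

Bongers, S.; Forré, P.; Peters, J.; and Mooij, J. M. 2021. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49(5).

Borodin, A. 1977. On relating time and space to size and depth. *SIAM Journal on Computing* 6(4).

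Carton, O.; and Michel, M. 2003. Unambiguous Büchi automata. *Theoretical Computer Science* 297.

Chen, T.; and Kiefer, S. 2014. On the total variation distance of labelled Markov chains. In *CSL-LICS*. arXiv:1405.2852.

Condon, A.; and Lipton, R. J. 1989. On the complexity of space bounded interactive proofs. In *FOCS*.

Cook, S. A. 1985. A taxonomy of problems with fast parallel algorithms. *Information and Control* 64.

Cortes, C.; Mohri, M.; and Rastogi, A. 2007. $L_p$ distance and equivalence of probabilistic automata. *International Journal of Foundations of Computer Science* 18(4).

Diaconis, P.; and Fill, J. A. 1990. Strong stationary times via a new form of duality. *Annals of Probability* 18(4).

Dörfler, J.; van der Zander, B.; Bläser, M.; and Liśkiewicz, M. 2024. From probability to counterfactuals: The increasing complexity of satisfiability in Pearl's causal hierarchy. arXiv:2405.07373.

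Eilenberg, S. 1974. *Automata, Languages, and Machines*, Volume A. Academic Press.

Gladyshev, M.; Alechina, N.; Dastani, M.; Doder, D.; and Logan, B. 2025. Temporal causal reasoning with (non-recursive) structural equation models. In *AAAI*.

Gladyshev, M.; Alechina, N.; and Logan, B. 2026. Temporal causal models as a model of computation. arXiv:2605.06292.

Halpern, J. Y. 2016. *Actual Causality*. MIT Press.

Heller, A. 1965. On stochastic processes derived from Markov chains. *Annals of Mathematical Statistics* 36(4).

Kannan, R.; and Lipton, R. J. 1986. Polynomial-time algorithm for the orbit problem. *Journal of the ACM* 33(4).

Kiefer, S. 2018. On computing the total variation distance of hidden Markov models. In *ICALP*. arXiv:1804.06170.

Kozen, D. 1977. Lower bounds for natural proof systems. In *FOCS*.

Larsen, K. G.; and Skou, A. 1991. Bisimulation through probabilistic testing. *Information and Computation* 94(1).

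Mossé, M.; Ibeling, D.; and Icard, T. 2021. Is causal reasoning harder than probabilistic reasoning? arXiv:2111.13936.

Pearl, J. 2000. *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

Peyrard, M.; and West, R. 2020. A ladder of causal distances. arXiv:2005.02480.

Propp, J. G.; and Wilson, D. B. 1996. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms* 9.

Rote, G. 2024. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035.

Sokolova, A.; and Woracek, H. 2018. Proper semirings and proper convex functors. In *FoSSaCS*.

Tzeng, W.-G. 1992. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing* 21(2).
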